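# Narrow in-degree distributions can make excitatory mean field networks of theta neurons oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree-based mean field equations for excitatory theta neurons with synaptic time constant $\tau$ and Lorentzian excitabilities of half-width $\Delta$, and ask whether a spread of in-degrees can create collective oscillations. No in-degree distribution gives a Hopf bifurcation, and if all in-degrees are equal every solution tends to a steady state. Nevertheless, we prove that a narrow distribution produces any prescribed number of coexisting stable periodic orbits in a suitable parameter regime. The distribution may have any shape, provided that it lies within a fixed number of standard deviations of its mean and its coefficient of variation $\sigma$ is small. The regime has $\Delta$ and $\tau$ equal to suitable multiples of $\sigma^{2/3}$, and coupling strength anywhere in the limiting range of bistability outside a discrete set. The construction needs $\sigma^2$ to exceed a multiple of $\Delta^2(\Delta+\tau)$, and we show that this order is necessary for orbits of this kind.

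## I. Introduction

Rhythms in networks of Type-I neurons are usually attributed to inhibition or to gap junctions, since weak excitation tends to desynchronise such cells [1,2]. Differences in in-degree are usually regarded as a further obstacle. Roxin [3] found that they suppress oscillations of inhibitory integrate-and-fire networks. Laing [4] applied the Ott/Antonsen ansatz [5] to random networks of theta neurons, obtained one equation for each in-degree, and observed the same suppression numerically. For excitatory coupling he reported steady states only, with an interval of bistability that shrinks as the in-degrees spread out.

Here we ask whether the spread can act in the opposite direction. Can it make an excitatory network oscillate, when a network with equal in-degrees cannot? We show that in the equations of [4] it can. An arbitrarily small spread suffices if the synapses are correspondingly fast and the excitabilities correspondingly similar. The oscillations do not bifurcate from steady states, so a search for Hopf bifurcations would miss them.

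Earlier work on excitatory populations mostly assumes all-to-all coupling and uses the firing rate equations of Montbrió, Pazó and Roxin [6]. Devalle et al. [7] analysed their linear stability with exponential synapses and found oscillatory instabilities only for inhibition. Clusella et al. [8] found no sustained excitatory oscillations with second-order synapses. Such oscillations do occur with pulses of finite width [9] or with delays [10], and disordered weights can induce oscillations in excitatory-inhibitory rate networks [11].

The closest work we know is that of Pyragas and Pyragas [12]. They found numerically that a pulse-coupled network with a bimodal distribution of excitabilities has oscillations and chaos coexisting with stable steady states. Our results concern in-degrees, need no bimodality, and prove the existence of arbitrarily many stable orbits. We start from the fact that identical theta neurons with instantaneous coupling have continuous families of periodic orbits (see [13]), and use a variant of the subharmonic Melnikov method [14].

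Section II contains the two negative results. Section III treats narrow distributions, and its main result is Theorem 3. Section IV is a summary. The Appendix shows that two integrals needed in Sec. III do not vanish.

## II. Steady states and equal in-degrees

### A. Model and Theory

Let $\kappa$ be a neuron's in-degree divided by the mean in-degree. Its distribution $p$ may be discrete or continuous, and has compact support in $[0,\infty)$. Angle brackets denote averages over $p$, so $\langle\kappa\rangle=1$. For neutral assortativity and independent in- and out-degrees, the equations of [4] are

$$
\dot b_\kappa=-\frac{i(b_\kappa-1)^2}{2}+\frac{(b_\kappa+1)^2}{2}\,[-\Delta+i\eta_0+iK\kappa s],\qquad
\tau\dot s=\frac1\pi\Big\langle \operatorname{Re}\frac{1-\bar b_\kappa}{1+\bar b_\kappa}\Big\rangle-s .
$$

Here $b_\kappa$, with $|b_\kappa|<1$, is the order parameter of a degree class, $s>0$ is the synaptic activity, and $\eta_0$ is the centre of the Lorentzian. Throughout, $K,\Delta,\tau>0$.

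As in [6], put $z_\kappa=v_\kappa+i\rho_\kappa=i(1-b_\kappa)/(1+b_\kappa)$. Then $v_\kappa$ is the mean voltage of the class and $\rho_\kappa/\pi>0$ is its firing rate. With $S=\pi s$ and $J=K/\pi$,

$$
\dot z_\kappa=z_\kappa^2+\eta_0+i\Delta+J\kappa S,\qquad \tau\dot S=\langle\rho_\kappa\rangle-S. \tag{1}
$$

We regard $\kappa\mapsto z_\kappa$ as a continuous function on the support of $p$, with the supremum norm.

### B. Results

**Proposition 1.** *(a) For every $p$, any spectral value with non-negative real part of the linearisation at a steady state of (1) is real. In particular there is no Hopf bifurcation.*

*(b) If all in-degrees are equal, every solution of (1) converges to a steady state.*

*Proof.* (a) At a steady state $v_\kappa=-\Delta/(2\rho_\kappa)<0$. For $\operatorname{Re}\lambda\ge0$ we can therefore eliminate the perturbations of the $z_\kappa$, and $\lambda$ is in the spectrum exactly when

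$$
1+\tau\lambda=J\Big\langle\frac{2\kappa\rho_\kappa}{(\lambda-2v_\kappa)^2+4\rho_\kappa^2}\Big\rangle .
$$

(For one class this is the characteristic equation of [7].) If $\operatorname{Im}\lambda\neq0$, the imaginary parts of the two sides have opposite signs.

(b) Drop the subscript and make the Ermakov-Pinney substitution $u=\rho^{-1/2}$ [15]. Then $v=-\dot u/u-\Delta u^2/2$ and

$$
\ddot u+2\Delta u^2\dot u+\tfrac14\Delta^2u^5-u^{-3}+(\eta_0+JS)u=0 .
$$

The function

$$
\mathcal L=\dot u^2+\tfrac1{12}\Delta^2u^6+u^{-2}+\eta_0u^2+2J\log u+J\,[Su^2-\log(Su^2)]
$$

has compact sublevel sets in $\{u>0,S>0\}$, and

$$
\dot{\mathcal L}=-4\Delta u^2\dot u^2+J\dot S\,(u^2-S^{-1})=-4\Delta u^2\dot u^2-\frac{J\tau\dot S^2}{\rho S}.
$$

By LaSalle's principle each limit set is a connected set of steady states. These correspond to roots of a quartic in $\rho$, so the limit set is one point. ∎

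## III. Narrow in-degree distributions

### A. Model and Theory

From now on $\eta_0<0$. We rescale $z_\kappa$, $S$, $t$, $\Delta$ and $\tau$ so that $\eta_0=-1$, which makes $J=K/(\pi\sqrt{-\eta_0})$. We assume $J>2$. In the original units this says $-K^2/(4\pi^2)<\eta_0<0$, the interval of bistability for equal in-degrees as $\Delta\to0$.

Write

$$
\kappa=1+\sigma x,\qquad \langle x\rangle=0,\quad\langle x^2\rangle=1,
$$

and call $p$ **$M$-bounded** if $|x|\le M$ on its support. The uniform distributions used in [4] are all $\sqrt3$-bounded. We denote the population mean by $z=v+i\rho=\langle z_\kappa\rangle$.

#### 1. The limiting system

When $\sigma=\Delta=\tau=0$,

$$
\dot z=f(z):=z^2-1+J\rho. \tag{2}
$$

Introduce a new time $\psi$ by $d\psi=\rho\,dt$, and denote $d/d\psi$ by a prime. Thus $\psi/\pi$ is the mean number of spikes per neuron. For (2) we have $\rho'=2v$, and

$$
H=\frac{v^2}{\rho}+U(\rho),\qquad U(\rho)=\rho-\rho^{-1}-J\log\rho,
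$$

is conserved. Since $v^2/\rho=[(\sqrt\rho)']^2$, this is motion in a potential. We also have

$$
\rho''+4\rho=2H+2J+2J\log\rho. \tag{3}
$$

Write $J=r+1/r$ with $r<1$. The potential has a nondegenerate maximum at $\rho=r$ and a minimum at $\rho=1/r$. The centre is therefore surrounded by closed orbits, bounded by a homoclinic loop at the level $H_s=U(r)$.

Let $P(H)$ be their period in $\psi$. As usual near a loop to a hyperbolic saddle, $(H_s-H)\,dP/dH$ has a positive limit as $H\to H_s$. On each orbit we put $\psi=0$ at the maximum of $\rho$, so that $\rho(\psi)$ is even, and define

$$
d=\int_0^P\frac{d\psi}{\rho^2},\qquad g_1=4\int_0^P\frac{v^2}{\rho^3}\,d\psi,\qquad g_2=4J\int_0^P\frac{v^2}{\rho}\,d\psi .
$$

An orbit is **resonant** if $P=n\pi$ for an integer $n$. For a resonant orbit put

$$
m=\frac{dP}{dH},\qquad c=\int_0^{n\pi}\frac{\cos2\psi}{\rho}\,d\psi,\qquad q=\int_0^{n\pi}\rho\cos4\psi\,d\psi. \tag{4}
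$$

For all large $n$ there is a resonant orbit $O_n$ with $m>0$, and $O_n$ tends to the loop as $n\to\infty$.

If a small term $N_0$ is added to the right side of (2), the change of $H$ over one turn is, to first order,

$$
\int_0^P\rho^{-2}\,(\rho'\operatorname{Re}N_0-v'\operatorname{Im}N_0)\,d\psi ,
$$

evaluated on the unperturbed orbit. Integrating by parts and using $v'=\rho''/2$, we find that this integral equals

$$
\begin{aligned}
-g_1&\quad\text{for }N_0=i,\\
-g_2&\quad\text{for }N_0=-2Jv\rho,\\
12q\operatorname{Im}W&\quad\text{for }N_0=\rho^2We^{4i\psi}\text{ on a resonant orbit.}
\end{aligned}\tag{5}
$$

The last line follows from $\int\rho'e^{4i\psi}d\psi=-4iq$ and $\int\rho''e^{4i\psi}d\psi=-16q$.

#### 2. The mean and the deviations

Fix $D,T>0$ and set

$$
\sigma=\epsilon^3,\qquad\Delta=D\epsilon^2,\qquad\tau=T\epsilon^2. \tag{6}
$$

Write $z_\kappa=z+\epsilon\rho\,a(\kappa)$. The deviation $a$ lies in the space of continuous complex functions with $\langle a\rangle=0$, regarded as a real Banach space. The first equation of (1) becomes, exactly,

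$$
\dot z=f(z)+J(S-\rho)+\epsilon^2\big(iD+\rho^2\langle a^2\rangle\big), \tag{7}
$$

$$
a'=2ia+\epsilon\big(a^2-\langle a^2\rangle\big)-\epsilon^2a\operatorname{Im}\langle a^2\rangle+\epsilon^2\,\frac{JSx-Da}{\rho^2}. \tag{8}
$$

We work near a resonant orbit with $m\ne0$, and with $a$ in a fixed large ball. The distribution enters only through $x$ and the functional $\langle\cdot\rangle$, which has norm one. All estimates below are therefore uniform over $M$-bounded distributions.

Let $\Phi_\psi$ be the flow of (8) without its last term. For small $\epsilon$ we claim that

$$
\Phi_\pi=\text{identity}. \tag{9}
$$

Indeed, the same change of variables produces this flow from the uncoupled equations $\dot z_\kappa=z_\kappa^2+1$, $z_\kappa(0)=i+\epsilon a(\kappa)$. Their solutions are $z_\kappa=-\dot w_\kappa/w_\kappa$ with $w_\kappa=\cos t-z_\kappa(0)\sin t$. Each $z_\kappa$ has period $\pi$. Also $\int_0^\pi\rho_\kappa\,dt=\pi$, because $\arg w_\kappa$ decreases by $\pi$. So $\psi=\pi$ when $t=\pi$, which proves (9).

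Next put

$$
R:=\dot\rho=2v\rho+\epsilon^2\big(D+\rho^2\operatorname{Im}\langle a^2\rangle\big),
$$

and replace $S$ by the variable $y$ defined by

$$
S=\rho-\tau R+\tau^2y,\qquad\text{so that}\qquad\tau\dot y=-y+\dot R. \tag{10}
$$

The quantities $\dot z$, $\dot a$ and $\dot R$ depend on $y$ only through $\tau^2y$, and affinely. Deleting $\tau^2y$ from (7)-(8) leaves a closed system for $(z,a)$ that is smooth in $\epsilon$. We call it the truncated system.

#### 3. The return map

Use the section $v=0$ near the maximum of $\rho$, with coordinates $(H,a)$. The return time of the truncated system, measured in $\psi$, has the form

$$
n\pi+\chi=P(H)+\epsilon^2\ell(H,a,\epsilon)
$$

with $\ell$ smooth. Since $m\neq0$, we may use the detuning $\chi$ as a coordinate in place of $H$. By (9), $\Phi_{n\pi+\chi}=\Phi_\chi$. The return map is therefore

$$
\begin{aligned}
\hat\chi&=\chi+\epsilon^2G(\chi,a,\epsilon),\\
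\hat a&=a+\chi\,\Xi(\chi,a,\epsilon)+\epsilon^2Y(\chi,a,\epsilon),
\end{aligned}\tag{11}
$$

where $a+\chi\Xi=\Phi_\chi(a)$ and $G,\Xi,Y$ are smooth. With $\delta=Dd$ and $\Gamma=Dg_1+Tg_2$, their values at $\chi=\epsilon=0$ are

$$
G=m\big(12q\operatorname{Im}\langle a^2\rangle-\Gamma\big),\qquad\Xi=2ia,\qquad Y=Jcx-\delta a. \tag{12}
$$

To obtain $G$, note that $a(\psi)=ae^{2i\psi}$ at $\epsilon=0$ and apply (5). The two values of $\ell$ cancel, since the map is the identity at $\chi=\epsilon=0$. The formula for $Y$ is variation of constants in (8):

$$
Y=\int_0^{n\pi}e^{-2i\psi}\big(Jx\rho^{-1}-Dae^{2i\psi}\rho^{-2}\big)\,d\psi .
$$

We now restore $y$. On bounded time intervals (10) gives $|y(t)|\le|y(0)|e^{-t/2\tau}+C$. For a solution $(\zeta,\tilde y)$ of the variational equations, where $\zeta$ is the $(z,a)$ part, it gives

$$
|\tilde y(t)|\le|\tilde y(0)|e^{-t/2\tau}+C\sup_{[0,t]}\|\zeta\| .
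$$

By Gronwall's inequality, $(z,a)$ and its first derivatives with respect to the initial data differ from those of the truncated system by $O(\tau^2)$. Applied to the time derivative of a solution, the same bounds show that $\dot y$ is bounded at the return time.

Hence, for $|y|\le y_0$ with $y_0$ large and fixed, the return map of the full system has two properties.

* **(R1)** Its $(\chi,a)$ components differ from (11) by $O(\epsilon^4)$ in $C^1$.
* **(R2)** Its last component satisfies $|\hat y|\le y_0/2$ and has bounded first derivatives, with $\partial\hat y/\partial y=O(\epsilon^4)$.

### B. Results

Equations (11)-(12) display the mechanism. At resonance, the differences in in-degree drive the deviation $a$ coherently, through $c$. The square of the deviation then feeds the collective motion, through $q$, and can offset the loss $\Gamma$.

**Theorem 2.** *Let $J>2$ and $M\ge1$, and take a resonant orbit of (2) with $mcq\ne0$. Let $D,T>0$ satisfy*

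$$
(Dd)^2(Dg_1+Tg_2)<J^2c^2|q|\times\begin{cases}9\sqrt3/2,&mq<0,\\ 3\sqrt3/2,&mq>0.\end{cases}\tag{13}
$$

*Then there is $\sigma_0>0$ such that, for every $M$-bounded distribution with $0<\sigma<\sigma_0$, system (1) with $\eta_0=-1$, $\Delta=D\sigma^{2/3}$ and $\tau=T\sigma^{2/3}$ has an exponentially orbitally stable periodic solution. Its mean $z$ traces a curve within $O(\sigma^{2/3})$ of the resonant orbit, and the mean number of spikes per neuron in one period is $n+O(\sigma^{2/3})$.*

We prove existence first and then stability.

#### 1. Existence

By (R2), the equation $\hat y=y$ determines $y$ as a function of $(\chi,a)$ that is bounded in $C^1$. Put $\chi=\epsilon^2\delta\mu/2$ and divide the other two fixed point equations by $\epsilon^2$. Up to errors that are $O(\epsilon)$ in $C^1$ on bounded sets of $(\mu,a)$, they read

$$
12q\operatorname{Im}\langle a^2\rangle=\Gamma,\qquad\delta(1-i\mu)a=Jcx. \tag{14}
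$$

The solutions of (14) are given by

$$
a=Bx,\qquad B=\frac{Jc}{\delta(1-i\mu)},\qquad\frac{\mu}{(1+\mu^2)^2}=\frac{\Gamma\delta^2}{24J^2c^2q}. \tag{15}
$$

The odd function $\mu/(1+\mu^2)^2$ rises to its maximum $3\sqrt3/16$ at $\mu=1/\sqrt3$. It then decreases to zero, taking the value $\sqrt3/16$ at $\mu=\sqrt3$. By (13) we can choose a root with

$$
\mu^2<\tfrac13\quad\text{if }mq<0,\qquad\qquad\mu^2>3\quad\text{if }mq>0. \tag{16}
$$

This root is simple, and multiplication by $\delta(1-i\mu)$ is invertible. So the linearisation of (14) has a uniformly bounded inverse. The contraction principle gives a fixed point of the full return map with $\chi=O(\epsilon^2)$ and $a=Bx+O(\epsilon)$. This proves existence, together with the last sentence of the theorem.

#### 2. Stability

Below, $\mu$ and $B$ denote the values (15)-(16). At the fixed point the derivative of (11) is

$$
I+\begin{pmatrix}\epsilon^2\alpha&\epsilon^2\beta\\ \gamma&\epsilon^2A\end{pmatrix}.
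$$

The number $\alpha$, the functional $\beta$, the vector $\gamma$ and the operator $A$ are within $O(\epsilon)$ of

$$
\begin{gathered}
\alpha_0=\partial_\chi G(0,Bx,0),\qquad\beta_0\zeta=24mq\operatorname{Im}(B\langle x\zeta\rangle),\\
\gamma_0=2iBx,\qquad A_0\zeta=-\delta(1-i\mu)\zeta .
\end{gathered}
$$

Since $B^2$ is a positive multiple of $(1+i\mu)^2$, the choice (16) gives

$$
\beta_0\gamma_0=48mq\operatorname{Re}B^2<0. \tag{17}
$$

For real $\nu$ we have $\beta_0(\nu-A_0)^{-1}\gamma_0=48mq\operatorname{Re}[B^2/(\nu+\delta-i\delta\mu)]$. Hence, also for complex $\nu$ after complexification,

$$
\beta_0(\nu-A_0)^{-1}\gamma_0=\beta_0\gamma_0\,\frac{\nu-\nu_0}{(\nu+\delta)^2+\delta^2\mu^2},\qquad\nu_0=-\delta\,\frac{1-3\mu^2}{1-\mu^2}<0. \tag{18}
$$

To find $\alpha_0$, consider the three-dimensional system

$$
\rho z'=f(z)+\epsilon^2\big[iD-2JTv\rho+\rho^2B^2e^{4i\phi}\big],\qquad\phi'=1,\qquad\phi\in\mathbb R/\pi\mathbb Z .
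$$

Up to $O(\epsilon^3)$, its $z$ equation is that of the truncated system started from $a=e^{2i\phi}Bx$. In terms of its own detuning, its return map is thus

$$
(\chi,\phi)\mapsto\big(\chi+\epsilon^2G(\chi,e^{2i\phi}Bx,0)+O(\epsilon^3),\ \phi+\chi\big).
$$

The Jacobian determinant at $(0,0)$ is $1+\epsilon^2(\alpha_0-\beta_0\gamma_0)+O(\epsilon^3)$.

On the other hand, the divergence of this vector field with respect to $\rho^{-1}dv\,d\rho\,d\phi$ is $-2\epsilon^2(D\rho^{-2}+JT)$, and by (14) the point $(0,0)$ is fixed up to $O(\epsilon^3)$. Liouville's formula therefore gives

$$
\alpha_0-\beta_0\gamma_0=-2\delta-2\pi nJT. \tag{19}
$$

Suppose now that, along some sequence of $M$-bounded distributions with $\epsilon\to0$, the derivative of the full return map has a spectral value $\Lambda=1+\epsilon^2\nu$ with $|\Lambda|\ge1$. Then

$$
2\operatorname{Re}\nu+\epsilon^2|\nu|^2\ge0, \tag{20}
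$$

so $\nu$ stays away from the spectrum $\{-\delta(1\pm i\mu)\}$ of $A_0$. By (R1) and (R2), eliminating the $y$ component changes $\alpha,\beta,\gamma,A$ by $O(\epsilon^2)$, uniformly for $|\Lambda|\ge1$. Eliminating the $a$ component as well gives, with these modified coefficients,

$$
\epsilon^2(\nu-\alpha)=\beta(\nu-A)^{-1}\gamma. \tag{21}
$$

If $\nu$ has a finite limit point, that point is a zero of (18), and by (20) its real part is non-negative. This is impossible, so $|\nu|\to\infty$.

Put $\omega=\beta A\gamma/(\beta\gamma)$. Expanding the right side of (21) in powers of $1/\nu$ gives

$$
\epsilon^2(\nu-\alpha)(\nu-\omega)=\beta\gamma+O(|\nu|^{-2}).
$$

Thus $|\nu|$ is of order $1/\epsilon$ and the error is $O(\epsilon^2)$. Within that error we may return to the unmodified coefficients, for which $\alpha$, $\omega$ and $\beta\gamma$ are real. By (17),

$$
\nu=\frac{\alpha+\omega}{2}\pm\frac i\epsilon\sqrt{-\beta\gamma}+O(\epsilon),\qquad|\Lambda|^2=1+\epsilon^2(\alpha+\omega-\beta\gamma)+O(\epsilon^3).
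$$

Expanding (18) at infinity shows that $\omega=-2\delta-\nu_0+O(\epsilon)$. Together with (19), this yields

$$
|\Lambda|^2=1-\epsilon^2\Big[\delta\,\frac{3-\mu^2}{1-\mu^2}+2\pi nJT\Big]+O(\epsilon^3).
$$

The bracket is positive in both cases of (16), contradicting $|\Lambda|\ge1$. The spectral radius is therefore less than one for all small $\epsilon$, and Theorem 2 is proved. ∎

#### 3. Arbitrarily many oscillations

**Theorem 3.** *There is a bounded set $\mathcal E\subset(2,\infty)$, with no accumulation point in $(2,\infty)$, for which the following holds. For each $J\in(2,\infty)\setminus\mathcal E$ and each integer $N\ge1$ there is $C_N>0$ such that, given $M\ge1$ and $D,T>0$ with $D^2(D+T)<C_N$, system (1) with*

$$
\eta_0=-1,\qquad\Delta=D\sigma^{2/3},\qquad\tau=T\sigma^{2/3}
$$

*has at least $N$ exponentially stable periodic orbits for every $M$-bounded distribution with sufficiently small $\sigma>0$. The amplitudes of their mean firing rates stay bounded away from zero as $\sigma\to0$.*

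*Proof.* The Appendix provides $\mathcal E$ such that, for $J\notin\mathcal E$, the orbit $O_n$ has $cq\ne0$ for all large $n$. Choose $N$ of these orbits with $m>0$, and take $C_N$ so small that (13) holds for each. Theorem 2 gives $N$ stable periodic solutions, whose means approach distinct closed curves. ∎

#### 4. How much spread is needed

The condition in Theorem 3 can be written $\sigma^2>C_N^{-1}\Delta^2(\Delta+\tau)$. For orbits of this kind its order cannot be improved.

**Theorem 4.** *Let $\eta_0=-1$, $J>2$ and $M\ge1$, and let $\mathcal A$ be a compact annulus made of closed orbits of (2). There is $C_*>0$ such that, if $p$ is $M$-bounded and*

$$
\Delta+\tau\le C_*,\qquad\sigma^2\le C_*\Delta^2(\Delta+\tau),
$$

*then no periodic solution of (1) has its mean $z(t)$ in $\mathcal A$ for all $t$.*

*Proof.* Take $C_*\le1$ and suppose there is such a solution. Then $0<S\le\max\rho$. Implied constants below depend only on $J$, $M$ and $\mathcal A$.

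For two classes $\kappa_1,\kappa_2$ put $E=|z_1-z_2|/\sqrt{\rho_1\rho_2}$. This function of hyperbolic distance is suggested by the Möbius structure of the flow [16]. Where $E>0$, (1) gives

$$
\dot E\le\frac{J|\kappa_1-\kappa_2|S}{\sqrt{\rho_1\rho_2}}-\frac\Delta2\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)E\le\frac{2JM\sigma S-\Delta E}{\sqrt{\rho_1\rho_2}} .
$$

Evaluating at a maximum of $E$ shows that $E=O(\sigma/\Delta)$. Put $e=\Delta+\tau$. Averaging $|z_1-z_2|^2=E^2\rho_1\rho_2$ over both classes gives $\langle|z_\kappa-z|^2\rangle=O(C_*e)$, so

$$
\dot z=z^2-1+JS+i\Delta+O(C_*e).
$$

In particular $\dot z$ is bounded and $\dot\rho=2v\rho+O(e)$. Since $\dot S$ is periodic and $\tau\ddot S+\dot S=\dot\rho$, we also have $\dot S=2v\rho+O(e)$. Substituting $S=\rho-\tau\dot S$ yields

$$
\dot z=f(z)+i\Delta-2J\tau v\rho+O(C_*e).
$$

By (5), starting at any time, $H$ changes over one unperturbed period by $-\Delta g_1-\tau g_2+O(C_*e)$. This is negative for small $C_*$, because $g_1$ and $g_2$ have positive lower bounds on $\mathcal A$. Starting where $H$ is smallest gives a contradiction. ∎

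## IV. Summary

In the mean field equations of [4], a spread of in-degrees can be the cause of oscillations in an excitatory network. With equal in-degrees every solution comes to rest, for all parameter values. With a narrow spread, in the regime of Theorem 3, any prescribed number of stable rhythms coexist. Each is labelled by the approximate number of spikes a neuron fires during one collective cycle. The existence condition (13) and the limiting waveforms do not depend on the shape of the distribution.

The results have several limits. They concern the mean field equations rather than finite networks. They require small $\Delta$ and $\tau$, so they say nothing about the values $\Delta=0.05$, $\tau=1$ used in [4]. We have not estimated $\sigma_0$ or the basins of attraction, and we do not know whether $\mathcal E$ is empty.

Two extensions seem natural. Replacing $M$-boundedness by a condition on the tails would admit the binomial in-degrees of Erdős-Rényi networks. Numerical continuation, started from (15), could determine how far the oscillations extend towards broad distributions and slow synapses.

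## Appendix: The resonance integrals

We show that the values of $c$ and $q$ on $O_n$ have limits $c_\infty(J)$ and $q_\infty(J)$, which are analytic for $J>2$ and non-zero for large $J$. The set $\mathcal E=\{J>2:c_\infty q_\infty=0\}$ then has the properties used in Theorem 3.

### 1. Passage to the homoclinic loop

On a resonant orbit, regard $\psi\in[0,n\pi/2]$ as a decreasing function of $\rho$. For $k=2,4$ and smooth $F$, integration by parts gives

$$
\int_0^{n\pi}F(\rho)\cos k\psi\,d\psi=\frac2k\int\frac{dF}{d\rho}\sin k\psi\,d\rho ,
$$

where integrals in $\rho$ run from its minimum to its maximum. Multiplying (3) by $\cos2\psi$ and by $\cos4\psi$ and integrating gives the first two of the following identities, and $F=1/\rho$ gives the third:

$$
\int\sin2\psi\,\frac{d\rho}\rho=0,\qquad q=-\frac J{12}\int\sin4\psi\,\frac{d\rho}{\rho},\qquad c=-\int\sin2\psi\,\frac{d\rho}{\rho^2}. \tag{A1}
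$$

By bounded convergence, $c_\infty$ and $q_\infty$ exist and (A1) holds on the loop, where $\psi\in[0,\infty)$.

The homoclinic solution depends analytically on $J$ on bounded intervals of $\psi$. Its tail obeys $\rho'=-2\sqrt{\rho(H_s-U)}$. The right side continues analytically in $(\rho,J)$ across $\rho=r$, where it has a simple attracting zero. Hence $\rho'$ decays exponentially, uniformly for complex $J$ near any given $J>2$. Writing (A1) as integrals over $\psi$ shows that $c_\infty$ and $q_\infty$ are analytic.

### 2. Large coupling

On the loop put $\rho=r(1+X)$. Then

$$
v^2=(1+r^2)Xh(X)-r^2X^2,\qquad h(X)=\int_0^1\log(1+tX)\,dt .
$$

The function $h$ is increasing and concave, with $h(0)=0$, $X\,dh/dX\le1$ and $h\ge\min(X,1)/3$.

Let $X_m$ be the maximum of $X$ and put $L=h(X_m)$. Since the loop encloses $\rho=1/r$, we have $X_m\to\infty$ and $L\sim\log X_m$ as $J\to\infty$. With $\xi=X/X_m$,

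$$
\psi=\int_\xi^1\frac{dt}{2\sqrt{t\,[h(X_mt)/L-t]}},\qquad\frac{d\rho}{\rho}=\frac{d\xi}{\xi+1/X_m}.
$$

We claim that, for large $J$,

$$
0\le\psi-\arccos\sqrt\xi\le C/L\qquad\text{for }X_m^{-2}\le\xi\le1. \tag{A2}
$$

Replacing $h/L$ by $1$ in the integral gives $\arccos\sqrt\xi$, which proves the lower bound. For the upper bound, split the integral at $t_1=X_m^{-1/4}$. For $t\ge t_1$,

$$
\frac{h(X_mt)}L-t\ \ge\ 1-t-\frac{|\log t|}{L}\ \ge\ (1-t)\Big[1-\frac{1+|\log t|}{L}\Big].
$$

The bracket is at least $1/2$, so this range contributes an excess of $O(1/L)$.

For $t\le t_1$, concavity gives $h(X_mt)/(Lt)\ge h(X_mt_1)/(Lt_1)\ge2$. Hence $h/L-t\ge\min(X_mt,1)/(6L)$. The range $X_m^{-2}\le t\le t_1$ therefore contributes

$$
O\big(\sqrt L\,[X_m^{-1/8}+X_m^{-1/2}\log X_m]\big)=o(1/L),
$$

which proves (A2).

With respect to $d\rho/\rho$, the omitted range $\xi<X_m^{-2}$ has measure at most $1/X_m$, and the whole range has measure $O(L)$.

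For $q_\infty$, use the first identity of (A1) together with $\sin4\psi+2\sin2\psi=8\sin\psi\cos^3\psi$. Where (A2) holds, $|\cos\psi|^3\le4(\xi^{3/2}+C^3L^{-3})$. We can thus pass to the limit $J\to\infty$:

$$
-\frac{12q_\infty}{J}=8\int\sin\psi\cos^3\psi\,\frac{d\rho}{\rho}\ \longrightarrow\ 8\int_0^1\sqrt{\xi(1-\xi)}\,d\xi=\pi .
$$

So $q_\infty<0$ for large $J$.

For $c_\infty$, let $\rho_*$ and $\xi_*$ be the values at $\psi=\pi/2$. By (A1),

$$
rc_\infty=\int\Big(\frac r{\rho_*}-\frac r\rho\Big)\sin2\psi\,\frac{d\rho}{\rho}.
$$

The integrand is non-negative for $\psi\le\pi$, and hence for $\xi\ge X_m^{-2}$. The remaining range contributes at most $1/X_m$ in modulus.

By (A2), $\xi_*=O(L^{-2})$, so $r/\rho_*$ is at least a constant times $L^2/X_m$. On $1/4\le\xi\le3/4$ we have $r/\rho\le4/X_m$ and $\sin2\psi\ge1/2$. This interval therefore contributes at least a constant times $L^2/X_m$. Since $L\to\infty$, it follows that $c_\infty>0$ for large $J$. ∎

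## References

[1] D. Hansel, G. Mato and C. Meunier, Neural Comput. **7**, 307 (1995).

[2] B. Ermentrout, Neural Comput. **8**, 979 (1996).

[3] A. Roxin, Front. Comput. Neurosci. **5**, 8 (2011).

[4] C. R. Laing, *The effects of degree distributions in random networks of Type-I neurons*, arXiv:2104.14666.

[5] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[6] E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[7] F. Devalle, A. Roxin and E. Montbrió, PLoS Comput. Biol. **13**, e1005881 (2017).

[8] P. Clusella, E. Köksal-Ersöz, J. Garcia-Ojalvo and G. Ruffini, *Comparison between an exact and a heuristic neural mass model with second order synapses*, arXiv:2206.07521.

[9] I. Ratas and K. Pyragas, Phys. Rev. E **94**, 032215 (2016).

[10] F. Devalle, E. Montbrió and D. Pazó, *Dynamics of a large system of spiking neurons with synaptic delay*, arXiv:1809.00607.

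[11] G. Hermann and J. Touboul, *Heterogeneous connections induce oscillations in large scale networks*, arXiv:1209.2599.

[12] V. Pyragas and K. Pyragas, *Dynamics of a network of quadratic integrate-and-fire neurons with bimodal heterogeneity*, arXiv:2107.03150.

[13] C. R. Laing, J. Math. Neurosci. **8**, 4 (2018).

[14] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields* (Springer, 1983), Chap. 4.

[15] E. Pinney, Proc. Amer. Math. Soc. **1**, 681 (1950).

[16] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).
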